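# How long must a recording be? Window length for learning networked dynamical systems driven by non-white inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear dynamical network on $p$ nodes is driven by independent, unobserved stationary inputs of unknown spectra. It is observed through independent windows of $N$ consecutive samples. We ask how large $N$ must be for the graph to be determined, given unlimited windows. For white inputs, $N=2$ is enough. We show that for inputs of any fixed dynamic range $\kappa>1$, the answer has order $\min\{p,\tau\}$, where $\tau$ is the decay time of the unforced network. No decay of input correlations is assumed. For arbitrary persistently exciting inputs, $3p+2$ samples suffice. For $p\ge 6$, the exact threshold for separating networks that differ at no more than a third of their nodes is $p+2$; in particular, a path and a cycle can produce identically distributed windows of length $p+1$. Diffusive networks are an exception: they are determined by windows whose length depends on neither $p$ nor $\tau$.

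## 1 INTRODUCTION

Passive topology learning infers the edges of a networked linear dynamical system (LDS) from its nodal time-series. The data often arrive as separate short recordings, such as trials of an experiment or bursts from a sensor. Doddi et al. (2022) call this setting *restart and record*. It involves two resources: the number $n$ of windows and their length $N$. If $N$ is so small that two graphs give the same law to a window, then no value of $n$ can help.

**Prior Work:** For white inputs, the dynamics are obtained by regressing each state on the previous one, so two samples per window suffice. Sparse versions of this regression are analyzed by Bento et al. (2010) and Basu and Michailidis (2015). For colored inputs, identification is understood when the whole power spectral density is available. See Materassi and Salapaka (2012), Quinn et al. (2015), Weerts et al. (2018) and Talukdar et al. (2020). Hayden et al. (2017) prove uniqueness for minimum-phase networks of arbitrary topology. Related results for blind source separation are due to Weinstein et al. (1993) and Hua and Tugnait (2000). Ambiguities caused by unmeasured nodes are studied by Gill and Li (2026). Here every node is measured.

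**Finite windows:** Doddi et al. (2022) treat a window as a means of approximating the spectrum at one frequency. They assume that the state covariances satisfy $\|R_x(k)\|\le C\delta^{-|k|}$, and require
$$N\ge \frac{4CU\delta^{-1}}{(1-\delta^{-1})^2},$$
where $U$ bounds the inverse spectrum. This is quadratic in the correlation time of the states, which includes that of the inputs. Veedu et al. (2024) obtain the optimal order of $n$ for acyclic networks with equal input spectra. Their windows must also grow as the edges weaken. Neither analysis says whether long windows are needed.

This article determines the necessary window length, up to a factor depending only on the dynamic range of the inputs. We work directly with the finitely many covariances in a window, so there is no approximation error and no condition on edge strength. We know of no earlier bound of this kind that is uniform over the input spectra, and of no earlier lower bound that grows with the network.

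Section 2 states the results. Section 3 develops the tools, Section 4 proves the theorems, and Section 5 proves the supporting lemmas. Section 6 discusses what remains open.

## 2 MAIN RESULTS

A *system* on the nodes $1,\dots,p$ is
$$x(k+1)=h\,x(k)+e(k),\qquad k\in\mathbb Z. \tag{1}$$
The matrix $h\in\mathbb R^{p\times p}$ has spectral radius less than one, and $x(k)=\sum_{l\ge0}h^le(k-1-l)$ is the stationary solution. The inputs $e_1,\dots,e_p$ are independent, centered, stationary Gaussian processes. We assume that the spectral measure $\mu_j$ of each $e_j$ has infinite support, which is persistent excitation of every order.

The *graph* of the system joins $i\ne j$ when $h_{ij}\neq0$ or $h_{ji}\neq0$. It is *bidirectional* if both entries are non-zero on every edge, as in Doddi et al. (2022).

We write $z=e^{\iota\omega}$, and integrals without a stated measure are with respect to $d\omega/2\pi$. Thus $r_j(k):=\mathbb E[e_j(k)e_j(0)]=\int z^k\,d\mu_j$. Norms are Euclidean or spectral, $u_j$ is the $j$th standard basis vector, and primes refer to a second system.

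**Topology Learning:** The data are independent copies of the window $(x(0),\dots,x(N-1))$. Two systems are *$N$-equivalent* if their windows have the same law. This means that their covariances $R_x(k)=\mathbb E[x(k)x(0)^T]$ agree for $|k|\le N-1$. No estimator can distinguish $N$-equivalent systems.

### 2.1 Parameters

The inputs have *dynamic range at most $\kappa$* if each $\mu_j$ has a density with
$$s_j\le\phi_j\le\kappa s_j\quad\text{for some }s_j>0. \tag{2}$$
The powers $s_j$ are unrestricted. The densities need not be continuous, so the input covariances need not be summable. White inputs correspond to $\kappa=1$.

The *memory* of the network is
$$\tau(h)=\min\{t\ge1:\ \|Dh^tD^{-1}\|\le\tfrac12\text{ for some positive diagonal }D\}. \tag{3}$$
It depends neither on the inputs nor on the units of the states. If $\|h\|\le\rho<1$, then $\tau(h)\le\lceil 1/(1-\rho)\rceil$.

### 2.2 Bounds on the window length

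The first theorem needs no quantitative assumption.

**Theorem 2.1** (arbitrary inputs). *Suppose that two systems are $N$-equivalent and that $h,h'$ differ in at most $s$ rows. If*
$$N\ge\max\{p,3s\}+2,$$
*then $h_{ij}=h'_{ij}$ for all $i\neq j$. In particular, windows of length $3p+2$ always determine the directed edges and their weights.*

**Theorem 2.2** (path and cycle). *For every $p\ge3$ and $\kappa>1$ there are two $(p+1)$-equivalent bidirectional systems whose graphs are the path and the cycle on $p$ nodes. Their matrices differ in two rows and have memory at most $p$. Their inputs are moving averages of dynamic range at most $\kappa$.*

Hence $p+2$ is the exact threshold whenever $2\le s\le p/3$. For networks that forget quickly, much less is needed.

**Theorem 2.3** (network memory). *There is a universal constant $C$ with the following property. Suppose that two $N$-equivalent systems have memory at most $\tau$ and inputs of dynamic range at most $\kappa$. If*
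$$N\ge C\,\tau\log^2(e\kappa),$$
*then $h_{ij}=h'_{ij}$ for all $i\neq j$.*

Let $N^*(p,\tau,\kappa)$ be the least $N$ for which the law of a window determines the graph, among systems with $p$ nodes, memory at most $\tau$ and dynamic range at most $\kappa$.

**Corollary 2.4** (window length). *For all integers $p,\tau\ge3$ and all $\kappa>1$,*
$$\min\{p,\tau\}+2\ \le\ N^*(p,\tau,\kappa)\ \le\ \min\{3p+2,\ \lceil C\tau\log^2(e\kappa)\rceil\}.$$

At $\kappa=1$ we have $h=R_x(1)R_x(0)^{-1}$, so $N=2$ suffices. An arbitrarily small amount of color therefore raises the worst-case window length from $2$ to order $\min\{p,\tau\}$.

The example in Theorem 2.2 has large weights and a weak hidden edge. Neither feature is needed for a linear lower bound.

**Theorem 2.5** (strong edges). *For every $\kappa>1$ there is $c>0$ with the following property. For every even $p\ge6$ there are two $N$-equivalent systems, with $N>p/4$ and inputs of dynamic range at most $\kappa$, such that:*

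1. *the first is a directed cycle, and the second is that cycle with one added chord;*
2. *$\|h\|,\|h'\|\le1-c/p$;*
3. *every non-zero entry of $h$ and $h'$ has magnitude at least $c$.*

In that example a disturbance travels around the network without spreading out. Diffusion behaves differently. Call $h$ *$\beta$-diffusive* if every $h_{ii}\le1-\beta$ and, for some positive diagonal $D$, the matrix $DhD^{-1}$ is symmetric with eigenvalues in $[0,1)$.

A thermal network $h=I-\mathcal C^{-1}\mathcal L$ is $\beta$-diffusive when $\beta\le\mathcal L_{ii}/\mathcal C_{ii}\le1/2$ for all $i$. Here $\mathcal C$ is the diagonal matrix of capacitances and $\mathcal L$ is a positive definite grounded Laplacian. The memory of such a network can be arbitrarily large.

**Theorem 2.6** (diffusive networks). *There is a universal constant $C$ with the following property. Suppose that two $N$-equivalent systems are $\beta$-diffusive and have inputs of dynamic range at most $\kappa$. If*
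$$N\ge C\beta^{-2}\kappa^4\log(e\kappa),$$
*then $h_{ij}=h'_{ij}$ for all $i\neq j$.*

These uniqueness theorems also cover symmetric networks with equal input spectra. There the Wiener filter is real, and the test of Doddi et al. (2022), which uses its imaginary part, has no signal.

## 3 RESIDUAL BASED ANALYSIS OF A WINDOW

Given two systems, put $\nu=N-2$, $\Delta=h'-h$, $\Gamma=(zI-h)^{-1}$ and $\Gamma'=(zI-h')^{-1}$. Define
$$M=(zI-h')\Gamma=I-\Delta\Gamma,\qquad M'=(zI-h)\Gamma'=I+\Delta\Gamma'. \tag{4}$$
Both are analytic on $|z|\ge1$ and equal $I$ at infinity.

Source separation by decorrelation (Weinstein et al., 1993) correlates the residuals of one model with each other. We correlate the residuals of one model with those of the other. The resulting identity involves only two of the unknown spectra.

**Lemma 3.1** (pair identity). *If the systems are $N$-equivalent, then for all $i,j$ and every complex trigonometric polynomial $q$ of degree at most $\nu$,*
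$$\int q\,M_{ij}\,d\mu_j=\int q\,\overline{M'_{ji}}\,d\mu'_i. \tag{5}$$

*Proof.* For $|k|\le\nu$, the covariance of $[x(k+1)-h'x(k)]_i$ with $[x(1)-hx(0)]_j$ involves only lags up to $N-1$. It is therefore the same in both systems. In the first system the two residual processes are $Me$ and $e$, so the covariance is $\int z^kM_{ij}\,d\mu_j$. In the second they are $e'$ and $M'e'$, so it is $\int z^k\overline{M'_{ji}}\,d\mu_i'$. ∎

For $i\ne j$, the function $M_{ij}$ contains only negative powers of $z$, and $\overline{M'_{ji}}$ contains only positive powers. Bounded weights preserve a positive angle between these two subspaces, a classical fact of prediction theory (Helson and Szegő, 1960). We need a version that uses finitely many moments. It rests on a short filter that whitens an arbitrary bounded spectrum exactly, up to a given lag.

**Lemma 3.2** (finite whitening). *Let $1\le\phi\le\kappa$ be measurable and let $L\ge1$ be an integer. There is a real trigonometric polynomial $a$ of degree at most $640L\log(e\kappa)$, with $0\le a\le4$, such that $\int t\,a\phi=\int t$ for every trigonometric polynomial $t$ of degree at most $L$.*

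For a square-summable series $F=\sum_{k\ge0}F_kz^{-k}$, define the head and tail energies
$$\mathcal H(F)=\sum_{k<L}|F_k|^2,\qquad \mathcal T(F)=\sum_{k\ge L}|F_k|^2 .$$

**Lemma 3.3** (head and tail). *Let $F,G$ be such series, let $1\le\phi,\psi\le\kappa$, and let $\sigma\in\{1,2\}$. Suppose that $\int q\,(F\phi-z^\sigma\overline G\psi)=0$ for every trigonometric polynomial $q$ of degree at most $1280L\log(e\kappa)+L+1$. Then*
$$\mathcal H(F)+\mathcal H(G)\le64\kappa^4\big(\mathcal T(F)+\mathcal T(G)\big).$$

Let $\zeta$ be one of the polynomials $z$ and $z-1$. Call $h$ *$(\zeta,L)$-concentrated* if there is a positive diagonal $D$ with the following property. For every real row vector $g$ and every $i$, the entries $F_j$ of $\zeta g\Gamma$ satisfy
$$\sum_{j\neq i}D_j^{-2}\,\mathcal T(F_j)\le\frac1{128\kappa^4}\sum_{j\neq i}D_j^{-2}\,\mathcal H(F_j). \tag{6}$$
This property persists when $L$ increases.

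**Proposition 3.4.** *Suppose that two $N$-equivalent systems have inputs of dynamic range at most $\kappa$, and that $h,h'$ are both $(\zeta,L)$-concentrated. If $N\ge1300L\log(e\kappa)$, then $\Delta$ is diagonal.*

*Proof.* Fix $i\neq j$ and apply (5) to $q\zeta$. On the unit circle,
$$z\,\overline{M'_{ji}}=z^2\,\overline{zM'_{ji}},\qquad (z-1)\overline{M'_{ji}}=-z\,\overline{(z-1)M'_{ji}}.$$
Thus Lemma 3.3 applies with $F=s_j\zeta M_{ij}$, $G=\pm s_i'\zeta M'_{ji}$, $\phi=\phi_j/s_j$ and $\psi=\phi_i'/s_i'$.

Divide its conclusion by $(s_js_i'D_jD_i')^2$ and sum over $i\ne j$. This gives $\Sigma_{\mathcal H}\le64\kappa^4\Sigma_{\mathcal T}$, where
$$\Sigma_{\mathcal H}=\sum_i\frac1{(s_i'D_i')^2}\sum_{j\ne i}\frac{\mathcal H(\zeta M_{ij})}{D_j^2}+\sum_j\frac1{(s_jD_j)^2}\sum_{i\ne j}\frac{\mathcal H(\zeta M'_{ji})}{D_i'^2}$$
and $\Sigma_{\mathcal T}$ is defined likewise.

By (4), each inner sum has the form in (6), with $g$ a row of $\mp\Delta$. Hence $\Sigma_{\mathcal H}\le\frac12\Sigma_{\mathcal H}$, so $\Sigma_{\mathcal H}=0$. The constant coefficient of $\zeta M_{ij}$ is $-\Delta_{ij}$, which therefore vanishes. ∎

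**Lemma 3.5** (impulse response tails).

*(a) Every stable $h$ is $(z,L)$-concentrated for $L\ge2\tau(h)\lceil\log_2(64\kappa^2)\rceil$.*

*(b) Every $\beta$-diffusive $h$ is $(z-1,L)$-concentrated for $L\ge12800\kappa^4/\beta^2$.*

The lower bounds use a criterion for equivalence.

**Lemma 3.6** (matching). *Given two systems, let $\tilde e(k)=x(k+1)-h'x(k)$, where $x$ is the state of the first. Suppose that:*

*(i) $\mathbb E[\tilde e(k)\tilde e(0)^T]=\mathbb E[e'(k)e'(0)^T]$ for $|k|\le\nu$;*

*(ii) $\mathbb E[x(k_0)\tilde e(0)^T]=\mathbb E[x'(k_0)e'(0)^T]$, either for $k_0=-\nu$, or for $k_0=1$ with $h'$ invertible.*

*Then the systems are $(\nu+2)$-equivalent.*

## 4 PROOF OF MAIN THEOREMS

*Proof of Theorem 2.1.* We have $\nu\ge\max\{p,3s\}$.

**Step 1: zero entries come in pairs.** Suppose that $i\ne j$ and $M'_{ji}=0$. Write $M_{ij}=m/\chi$, where $\chi=\det(zI-h)$ and $\deg m<p$. The trigonometric polynomial $q=\chi\overline m$ has degree at most $p$, so (5) gives $\int|m|^2d\mu_j=0$. Since $\mu_j$ has infinite support, $m=0$. Exchanging the two systems gives the converse, so
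$$M_{ij}=0\iff M'_{ji}=0\qquad(i\neq j). \tag{7}$$

**Step 2: reduction of degree.** Let $S$ be the set of non-zero rows of $\Delta$. Outside $S$, the rows of $M$ and $M'$ are those of the identity. By (7), both $\Delta\Gamma$ and $\Delta\Gamma'$ vanish outside $S\times S$. Restricting $(\Delta\Gamma)(zI-h)=\Delta$ to $S\times S$ gives
$$(\Delta\Gamma)_{SS}=\Delta_{SS}(zI-h_{SS})^{-1},$$
and the same holds for $h'$. Thus every off-diagonal entry of $M$ and $M'$ is strictly proper, with a denominator of degree at most $s$.

**Step 3: a separating polynomial.** Suppose that $f=M_{ij}\neq0$ for some $i\ne j$. Then $g=M'_{ji}\ne0$ by (7). Write $f=m/d$ and $g=m'/d'$ in lowest terms. The denominators have degree at most $s$ and no zeros in $|z|\ge1$. On the unit circle, put
$$w=\Im\big(mm'\,\overline{dd'}\big)=|dd'|^2\,\Im(fg).$$
This is a real trigonometric polynomial of degree at most $2s$.

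It is not zero. Otherwise $fg$ would be analytic on $|z|\ge1$, including infinity, and real on the circle. It would then be constant, and hence equal to its value $0$ at infinity.

Take $q=w\,d\,\overline m=w|d|^2\overline f$, which has degree at most $3s$. The left side of (5) is $\int w|m|^2d\mu_j$, which is real. The right side is $\int w|d|^2\overline{fg}\,d\mu_i'$, whose imaginary part is
$$-\int\frac{w^2}{|d'|^2}\,d\mu_i'<0.$$
This contradiction shows that $M$ is diagonal. Its coefficient of $z^{-1}$ is $-\Delta$. ∎

*Proof of Theorem 2.2.* Let $\nu=p-1$. Choose $\epsilon\in(0,1)$ with $(1+\epsilon)/(1-\epsilon)<\kappa$.

**The networks.** Let $h_0$ be the matrix of differentiation on polynomials of degree less than $p$, in the basis $B_j=t^{j-1}(1-t)^{p-j}$, $1\le j\le p$. Since
$$\tfrac{d}{dt}B_j=(j-1)B_{j-1}+(2j-1-p)B_j-(p-j)B_{j+1},$$
its graph is the bidirectional path, and $h_0^p=0$.

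The $(p-1)$st derivative of $B_j$ is the constant $(-1)^{p-j}(p-1)!$, and $1=\sum_i\binom{p-1}{i-1}B_i$. With $b=u_1+u_p$, it follows that
$$b^Th_0^{p-1}u_j=2(-1)^{p-j}(p-1)!\neq0\quad\text{for every }j. \tag{8}$$
In particular, $u_j,h_0u_j,\dots,h_0^{p-1}u_j$ is a basis for every $j$. Set
$$h=Kh_0,\qquad h'=h+\delta\,bb^T.$$
We choose $K$ large first, and then $\delta>0$ small. The graph of $h'$ is the bidirectional cycle. Also $h^p=0$, and $\|h'^p\|\le1/2$ for small $\delta$.

**Inputs of the first system.** Take $\phi_j=1+2\sum_{l=1}^{2p-1}r_j(l)\cos l\omega$, and put $y=b^Tx$ and $r_y(k)=\mathbb E[y(k)y(0)]$. We impose
$$\mathbb E[y(k)e_j(0)]=\tfrac\delta2\,b_j\,r_y(k),\qquad |k|\le p-1,\quad1\le j\le p. \tag{9}$$
Both sides are affine in the unknowns $r_j(l)$. There are $p(2p-1)$ equations and the same number of unknowns. The left side equals
$$\sum_{l=0}^{p-1}K^l\,(b^Th_0^lu_j)\,r_j(k-1-l).$$

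First let $\delta=0$, and divide by $K^{p-1}b^Th_0^{p-1}u_j$, which is non-zero by (8). The equations become $r_j(p-k)=0$, perturbed by affine terms with coefficients $O(1/K)$. As $k$ varies, $p-k$ runs through $1,\dots,2p-1$. For large $K$ the system is therefore nonsingular, and its solution is $O(1/K)$.

Fix $K$ so that all $\|\phi_j-1\|_\infty<\epsilon$. For small $\delta$, the system (9) remains nonsingular. Its solution is continuous in $\delta$ and satisfies the same strict bounds.

Now $\tilde e=e-\delta by$. For $|k|\le\nu$, equation (9) and the evenness of $r_y$ give
$$\mathbb E[\tilde e(k)\tilde e(0)^T]=\mathbb E[e(k)e(0)^T]+\Big(-\tfrac{\delta^2}2-\tfrac{\delta^2}2+\delta^2\Big)r_y(k)\,bb^T=\mathbb E[e(k)e(0)^T].$$

**Inputs of the second system.** Take $r_j'(l)=r_j(l)$ for $0\le l\le p-1$, and $r_j'(l)=0$ for $l\ge2p$. Then condition (i) of Lemma 3.6 holds. Condition (ii) at $k_0=-\nu$ reads
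$$\sum_{l=0}^{p-1}r_j'(p+l)\,h'^lu_j=\mathbb E[x(-\nu)\tilde e_j(0)].$$
At $\delta=0$ the vectors on the left form a basis, and the unique solution is $r_j'=r_j$. For small $\delta$ there is therefore a solution with $\|\phi_j'-1\|_\infty<\epsilon$. Lemma 3.6 shows that the systems are $(p+1)$-equivalent. ∎

*Proof of Theorems 2.3 and 2.6.* Combine Proposition 3.4 with parts (a) and (b) of Lemma 3.5, respectively. ∎

*Proof of Corollary 2.4.* The upper bounds are Theorems 2.1 and 2.3. For the lower bound, apply Theorem 2.2 on $\min\{p,\tau\}$ nodes. If $p>\tau$, add the same isolated nodes to both systems, with zero rows and white inputs. ∎

*Proof of Theorem 2.5.* Choose $\epsilon\in(0,1)$ with $(1+\epsilon)/(1-\epsilon)<\kappa$. Define $\gamma\in(0,1)$ by $\gamma^2=\tanh(\pi/(2\epsilon))$. Put
$$J=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad b=\begin{pmatrix}1\\1\end{pmatrix}.$$
In this proof $u_1,u_2\in\mathbb R^2$, and implied constants depend only on $\kappa$.

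**Two spectra.** For an even function $\psi$ with Fourier coefficients $\hat\psi(m)$, write $\mathcal F_\psi(B)=\sum_{m\ge0}\hat\psi(m)B^m$. For $a=1,2$, let
$$\psi_a=1+(-1)^a\,\tfrac{4\epsilon}{\pi}\,\Re\arctan(\gamma z).$$
Since $|\Re\arctan|<\pi/4$ in the unit disc, $\|\psi_a-1\|_\infty<\epsilon$. Summing the arctangent series and using $J^2=-I$ gives
$$\mathcal F_{\psi_a}(\gamma J)=I+(-1)^a\tfrac{2\epsilon}\pi\operatorname{artanh}(\gamma^2)\,J=I+(-1)^aJ.$$
Consequently
$$b^T\mathcal F_{\psi_a}(\gamma J)\,u_a=0. \tag{10}$$

**The networks.** Write $p=2P$ and $\nu=\lfloor(P-1)/2\rfloor$. Then $2\nu<P$ and $\nu+2>p/4$. Label the nodes $(l,a)$ with $0\le l<P$ and $a\in\{1,2\}$. Let $\xi_l,e_l\in\mathbb R^2$ be the state and input of layer $l$. With $\rho^{P-1}=\sqrt\gamma$, set
$$\xi_0(k+1)=W\xi_{P-1}(k)+e_0(k),\qquad \xi_l(k+1)=\rho\,\xi_{l-1}(k)+e_l(k)\quad(1\le l<P).$$
The first system has $W=\sqrt\gamma J$, and the second has $W'=\sqrt\gamma J+\delta u_1b^T$.

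The first graph is a directed cycle. The second has an added chord of weight $\delta$ from $(P-1,1)$ to $o:=(0,1)$. Since $\rho\ge\gamma^{1/4}$, a small $\delta$ depending only on $\kappa$ makes $h'$ invertible and gives $\|h\|=\|h'\|=\rho$. Properties 1–3 follow. On each layer, $h^P$ acts as $\gamma J$ and $h'^P$ acts as $B'=\gamma J+O(\delta)$.

**Inputs of the first system.** At $j=(l,a)$, take $\phi_j(z)=v_j\psi^j(z^P)$, where

- $\psi^j=1$ for $l\le\nu$, and $\psi^j=\psi_a$ for $l>\nu$;
- $v_o=1$, and $v_j=1/P$ for $j\ne o$.

Assign to $\xi_l(k)$ the class $k-l$, and to $e_l(k)$ the class $k+1-l$, both modulo $P$. The dynamics preserve classes, and the input covariances vanish off the multiples of $P$. Variables of different classes are therefore independent. Summing the impulse responses gives
$$\mathbb E[\xi_l(1)e_j(0)]=v_j\,\mathcal F_{\psi^j}(\gamma J)\,u_a,\qquad \mathbb E\|\xi_l(k)\|^2\le\frac{2\sum_jv_j}{1-\gamma^2}\le\frac6{1-\gamma^2}. \tag{11}$$

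Let $y=b^T\xi_{P-1}$. Then $\tilde e_o=e_o-\delta y$, and $\tilde e_j=e_j$ for $j\ne o$. We claim that $\mathbb E[y(k)e_j(0)]=0$ for $|k|\le\nu$ and $j=(l,a)\ne o$. The two variables share a class only if $k\equiv-l\pmod P$.

- If $l\le\nu$, this forces $k=-l\le0$. The covariance vanishes by causality, because $e_j$ is white.
- If $l>\nu$, the only possibility is $k=P-l$. The covariance is then $\rho^{P-1-l}\,b^T\mathbb E[\xi_l(1)e_j(0)]$, which vanishes by (10) and (11).

Thus the covariance of $\tilde e$ is diagonal at lag $0$. By the class structure, it vanishes at lags $0<|k|\le\nu$.

**Inputs of the second system.** Take $\phi_j'(z)=v_j\tilde\psi^j(z^P)$, so that the second system has the same class structure. In Lemma 3.6(ii) with $k_0=1$, column $j=(l,a)$ of either side is supported on layer $l$. The hypotheses of that lemma therefore reduce to three scalar equations for each node:
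$$\int\tilde\psi^j=\frac{\mathbb E[\tilde e_j(0)^2]}{v_j},\qquad \mathcal F_{\tilde\psi^j}(B')\,u_a=\frac{\mathbb E[\xi_l(1)\tilde e_j(0)]}{v_j}. \tag{12}$$
For $j\ne o$, the right sides are $1$ and $\mathcal F_{\psi^j}(\gamma J)u_a$. For $j=o$, they differ from these values by $O(\delta)$, by (11) and $v_o=1$. Also $\mathcal F_{\psi^j}(B')=\mathcal F_{\psi^j}(\gamma J)+O(\delta)$.

We seek $\tilde\psi^j=\psi^j+t_0+2t_1\cos\omega+2t_2\cos2\omega$. The linear map
$$(t_0,t_1,t_2)\mapsto\big(t_0,\ (t_0I+t_1B'+t_2B'^2)u_a\big)$$
is invertible at $\delta=0$, and it does not depend on $P$. Hence (12) has a solution with $t_0,t_1,t_2=O(\delta)$. For $\delta$ small in terms of $\kappa$ alone, $\|\tilde\psi^j-1\|_\infty<\epsilon$ at every node. Lemma 3.6 completes the proof. ∎

## 5 PROOFS OF THE SUPPORTING LEMMAS

*Proof of Lemma 3.2.* Put $\eta=1/(16L)$, $m=160L$ and $r=\lceil\log_4(8\pi\kappa)\rceil\le4\log(e\kappa)$. We use the generalized Jackson kernel $\mathcal K=cQ^{2r}$, where
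$$Q(\omega)=\frac{\sin(m\omega/2)}{m\sin(\omega/2)}$$
and $c$ is chosen so that $\int\mathcal K=1$. Its degree is at most $rm\le640L\log(e\kappa)$.

We have $|Q|\le\pi/(m|\omega|)$ on $[-\pi,\pi]$, and $Q\ge2/\pi$ for $|\omega|\le\pi/m$. Since $m\eta=10$, the mass of $\mathcal K$ outside $[-\eta,\eta]$ is at most
$$\frac\pi2\Big(\frac{\pi^2}{2m\eta}\Big)^{2r-1}\le\pi4^{-r}\le\frac1{8\kappa}. \tag{13}$$

The polynomials $a$ of the permitted degree with $0\le a\le4$ form a compact convex set. By finite-dimensional separation, it suffices to prove the following: for each real $t$ of degree at most $L$, some $a$ in this set has $\int ta\phi\ge\int t$.

If $\int t\le0$, take $a=0$. Otherwise the positive and negative parts of $t$ satisfy $\int t_-\le\int t_+$. For $k=1,2$, let $A_k$ be the set of $\omega$ such that $t>0$ throughout $[\omega-k\eta,\omega+k\eta]$.

If $t(\omega)>0$ and $\omega\notin A_2$, then $t$ has a zero within $2\eta$ of $\omega$. Hence $t(\omega)$ is at most the Lebesgue integral of $|t'|$ over $[\omega-2\eta,\omega+2\eta]$. Bernstein's inequality $\|t'\|_1\le L\|t\|_1$ (Zygmund, 1959, Chapter X) now gives
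$$\int_{A_2^c}t_+\le4\eta\|t'\|_1\le8\eta L\int t_+=\frac12\int t_+.$$

Let $a_0=\mathcal K*\mathbf 1_{A_1}$, which takes values in $[0,1]$. By (13), $a_0\ge7/8$ on $A_2$, and $a_0\le1/(8\kappa)$ wherever $t\le0$. Therefore
$$\int ta_0\phi\ge\frac7{16}\int t_+-\frac18\int t_-\ge\frac14\int t.$$
Take $a=4a_0$. ∎

*Proof of Lemma 3.3.* Let $U=\sum_{k<L}F_kz^{-k}$ and $V=z^\sigma\overline{\sum_{k<L}G_kz^{-k}}$. Write $H=\mathcal H(F)+\mathcal H(G)$ and $T=\mathcal T(F)+\mathcal T(G)$.

Apply Lemma 3.2 at lag $2L$ to $\phi$ and to $\psi$, obtaining $a$ and $a'$ respectively. The polynomial $q=a'\overline U-a\overline V$ has the permitted degree, and
$$\int q\,(U\phi-V\psi)=\int a'\phi|U|^2+\int a\psi|V|^2-\int a'\psi\,\overline UV-\int a\phi\,U\overline V.$$
The product $\overline UV$ contains only the powers $z^1,\dots,z^{2L}$, so the last two integrals vanish. Since $\phi\ge\psi/\kappa$ and $\psi\ge\phi/\kappa$, the first two add up to at least $H/\kappa$.

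By hypothesis, the left side is the negative of the same integral with the heads replaced by the tails. Cauchy–Schwarz bounds its magnitude by $4\sqrt{2H}\cdot\kappa\sqrt{2T}$. Hence $H/\kappa\le8\kappa\sqrt{HT}$. ∎

*Proof of Lemma 3.5.* Replacing $h$ by $DhD^{-1}$ and $g$ by $gD^{-1}$, we may assume that $D=I$. Fix $i$, and let $v^\circ$ denote the row vector $v$ with its $i$th entry set to zero. Write $H$ and $T$ for the head and tail sums in (6).

(a) The coefficients of $zg\Gamma$ are $g_k=gh^k$. Put $t=\tau(h)\lceil\log_2(64\kappa^2)\rceil$ and $B=h^t$. Then $\|B\|\le\theta:=1/(64\kappa^2)$.

The $i$th entry of $g_{k+t}-B_{ii}g_k$ is $g_k^\circ Bu_i$. Its other entries are those of $g_{k+t}^\circ-B_{ii}g_k^\circ$. Hence
$$\|g_{k+t}-B_{ii}g_k\|\le\|g_{k+t}^\circ\|+2\theta\|g_k^\circ\|.$$
Multiplying this vector by $B$ gives $g_{k+2t}-B_{ii}g_{k+t}$. Discarding the $i$th entry, we obtain
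$$\|g^\circ_{k+2t}\|\le2\theta\|g_{k+t}^\circ\|+2\theta^2\|g_k^\circ\|.$$
Take $\ell^2$ norms over $k\ge0$. For $L\ge2t$ this gives $T\le16\theta^2(H+T)$, and so $T\le H/(128\kappa^4)$.

(b) Now $h$ is symmetric. The coefficients of $(z-1)g\Gamma$ are $d_0=g$ and $d_k=g\,\varphi_k(h)$ for $k\ge1$, where $\varphi_k(\lambda)=(\lambda-1)\lambda^{k-1}$. For $k\ge2$ and $\lambda\in[0,1]$, the binomial theorem gives
$$k(1-\lambda)\lambda^{k-1}\le1,\qquad \tbinom k2(1-\lambda)^2\lambda^{k-2}\le1.$$
It follows that $-1/k\le\varphi_k(\lambda)\le0$ and $(1-\lambda)|\varphi_k'(\lambda)|\le2/k$.

Let $\alpha=h_{ii}\in[0,1-\beta]$ and $Q_k(\lambda)=(\varphi_k(\lambda)-\varphi_k(\alpha))/(\lambda-\alpha)$. Then $|Q_k|\le4/(k\beta)$ on $[0,1]$. For $\lambda\le1-\beta/2$ this follows from the mean value theorem. For larger $\lambda$ it follows from $|\lambda-\alpha|\ge\beta/2$.

Let $g_{(i)}$ be the $i$th entry of $g$, and put $w=g_{(i)}u_i^T(h-\alpha I)$. Then $w=w^\circ$, and
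$$d_1^\circ=w+\big(g^\circ(h-I)\big)^\circ,\qquad d_k^\circ=\big(g^\circ\varphi_k(h)+wQ_k(h)\big)^\circ.$$
The first identity gives $\|w\|\le\|d_0^\circ\|+\|d_1^\circ\|$. The second, with the spectral theorem, gives
$$\|d_k^\circ\|\le\frac5{k\beta}\big(\|d_0^\circ\|+\|d_1^\circ\|\big).$$
Therefore
$$T\le\frac{50H}{\beta^2}\sum_{k\ge L}k^{-2}\le\frac{100H}{L\beta^2}\le\frac H{128\kappa^4}. \qquad ∎$$

*Proof of Lemma 3.6.* Let
$$Z(k)=\mathbb E[x(k)\tilde e(0)^T]-\mathbb E[x'(k)e'(0)^T],\qquad Y(k)=R_x(k)-R_{x'}(k).$$
Since $x(k+1)=h'x(k)+\tilde e(k)$, condition (i) gives $Z(k+1)=h'Z(k)$ for $|k|\le\nu$. Under either form of (ii), $Z(k)=0$ for $-\nu\le k\le1$. This says that
$$Y(k-1)=Y(k)\,h'^T,\qquad-\nu\le k\le1.$$
The case $k=0$ gives $Y(1)=Y(-1)^T=h'Y(0)$. The case $k=1$ then gives $Y(0)=h'Y(0)h'^T$, so $Y(0)=0$ by stability. The recursion yields $Y(-1)=\dots=Y(-\nu-1)=0$, and positive lags follow by transposition. ∎

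## 6 EXTENSIONS AND PATH FORWARD

In the worst case, the window length for restart and record is set by the smaller of the size and the memory of the network. Within the diffusive class, a bound in terms of the local relaxation rate and the dynamic range replaces both.

**Consistent estimation:** For $N\ge N^*(p,\tau,\kappa)$, a consistent estimator exists, by the argument of Dembo and Peres (1994). Bounded sets of densities are weak-$*$ compact. The possible window covariances therefore form a countable union of compact sets, each belonging to a single graph. Return the graph of the first set that lies within $n^{-1/3}$ of the empirical covariance. Almost surely, this is correct for all large $n$. We do not give an efficient algorithm or a bound on $n$.

**Non-Gaussian inputs:** The proofs of Theorems 2.1, 2.3 and 2.6 use only second moments. They hold for all wide-sense stationary inputs that are uncorrelated across nodes and meet the stated spectral conditions.

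**Consecutive windows:** A single long trajectory contains every lag, so the lower bounds do not apply to it. They do describe what is lost when it is cut into windows and only the within-window second moments are averaged. In Theorems 2.2 and 2.5, these averages have the same limit for the two graphs.

**Open questions:** When the networks may differ in every row, we place the threshold between $p+2$ and $3p+2$ but do not determine it. We also do not know whether the dependence on $\kappa$ can be removed from Theorems 2.3 and 2.6.
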